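# Regression From Unflagged Imputed Data: Identifiability and Diffusion Estimation Under an Unknown Imputer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Survey records often reach the analyst with their missing entries already filled in, and with no indication of which entries these are. We show that the parameter of a linear regression model can still be recovered. The probability of losing an entry may depend arbitrarily on the regressor, including the lost values. The imputer may apply any unknown rule to the retained entries and to a side message with $Q$ possible values. We assume regressors with bounded conditional densities and exponential tails, independent integrable noise, a positive fraction of complete records, and bounded coefficients that are either zero or bounded away from zero. The parameter is then a Lipschitz function of the observed distribution in total variation. If the population, but not necessarily the imputer, is $\beta$-smooth, a diffusion strategy attains mean-square deviation $O(n^{-2\beta/(2\beta+M-1)})$ from $n$ network-wide records in fixed dimension $M\ge2$. No better exponent holds for all $Q$. An imputer that sees the lost values rules out every polynomial rate, and one that sees the response destroys identifiability. The strategy is not claimed to be computationally efficient.

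## I. Introduction

Incomplete survey records are usually repaired by the organization that collects them. Lost entries may be replaced by means, predictions, random draws, or values taken from similar respondents. The analyst who later fits a regression need not know the rule, and a mismatch between the two parties can cause serious bias [2], [3]. When the imputed entries are flagged, there is a classical remedy. If the loss mechanism is independent of the regression noise, the complete records alone give a consistent estimate, even under censoring [4], [5]. Without flags, these records cannot be selected.

Gholami, Jansson, Ström, and Sayed [1] studied the unflagged problem over adaptive networks, motivated by censored surveys in which imputer and analyst do not communicate. They removed the bias by de-regularizing a quadratic cost. Their analysis assumes that losses are independent of the data and have known probability, that the substitutes are white noise, and that the regression covariance is diagonal. Real censoring and real imputers violate these conditions. This raises the question that we answer here: *can the analyst recover the parameter while knowing neither the positions, nor the loss mechanism, nor the imputation rule?*

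Related work falls into three groups.

1. Moment corrections [6] and results for data missing not at random [7] use known positions.
2. Contamination models permit unknown positions [8], [9]. However, general contamination gives only partial identification [10], and adversarial corruption of coordinates leaves an error that does not vanish with the sample size [11].
3. Identification without side information is known for a misclassified binary regressor [12] and for certain mixtures. Henry, Kitamura, and Salanié [13] obtain partial identification from a variable that changes the mixture weights but not the components. Kitamura and Laage [14] identify mixtures in which every component is a shifted error distribution, allowing weights that depend on the regressor.

The last two works are the closest to ours. In our problem, one component is a shifted error distribution. Each of the others is an unknown function of a different subset of the entries, and all weights are unknown and may be discontinuous.

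We show that the answer depends on what the imputer sees. For continuous regressors, under the conditions of Sec. II, the results are as follows.

| The imputer sees | Result |
|---|---|
| Retained entries and a finite message | Lipschitz identifiability (Theorem 1); a polynomial rate for smooth populations (Theorem 2), with the best exponent valid for all message sizes (Theorem 3a) |
| Also the lost values | No uniform polynomial rate (Theorem 3b) |
| Also the response | No identifiability (Theorem 3c) |

The main step evaluates the data on two random grids. On each grid, one linear combination cancels the contribution of every imputer. The unknown noise is then removed by a cross relation, as in blind channel identification [15], and the parameter is isolated by Prony's annihilating filter [16]. We also use the counting argument behind Erdős's box theorem [17], estimation by tests between convex sets [18], diffusion adaptation [19], and lower bounds by moment matching [20].

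**Notation.** Random data are written in boldface. Regressors are rows and parameters are columns. For $S\subseteq\{1,\dots,M\}$, $x_S$ is the corresponding subvector of $x$. We write $\iota=\sqrt{-1}$, and TV denotes total variation distance. The positive constants $c,C$ may change from line to line. Until Sec. IV-D, they depend only on $M,B,Q$ unless stated otherwise.

## II. Problem Statement

A record originates from the model

$$\boldsymbol d=\boldsymbol u w^o+\boldsymbol v,\qquad w^o\in\mathbb R^M. \tag{1}$$

The entries in a random set $\boldsymbol S$ are lost. An imputer receives $\boldsymbol S$, the retained entries $\boldsymbol u_{\boldsymbol S^c}$, and a *tag* $\boldsymbol z\in\{1,\dots,Q\}$. The tag may, for instance, report the bracket in which a lost income lies; $Q=1$ means that there is no tag. The imputer returns a vector $\bar{\boldsymbol u}$ that agrees with $\boldsymbol u$ outside $\boldsymbol S$. The analyst observes only $(\bar{\boldsymbol u},\boldsymbol d)$.

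**Assumption 1 (loss and imputation).** The noise $\boldsymbol v$ is independent of $(\boldsymbol u,\boldsymbol S,\boldsymbol z)$. Given $(\boldsymbol S,\boldsymbol z,\boldsymbol u_{\boldsymbol S^c})$, the vector $\bar{\boldsymbol u}$ is independent of $(\boldsymbol u,\boldsymbol v)$. ∎

The dependence of $(\boldsymbol S,\boldsymbol z)$ on $\boldsymbol u$ is unrestricted. The imputer may be deterministic or random, and it may know $w^o$. The replacement mechanism of [1] is a special case.

**Assumption 2 (regularity).** For a constant $B\ge2$:

- $\mathbb P(\boldsymbol S=\emptyset)\ge1/B$;
- each entry of $\boldsymbol u$ has a conditional density at most $B$ given the other entries;
- $\mathbb E e^{\|\boldsymbol u\|/B}\le B$ and $\mathbb E|\boldsymbol v|\le B$;
- $w^o$ belongs to $W=\{w:\ \text{for each }j,\ w_j=0\text{ or }1/B\le|w_j|\le B\}$. ∎

The noise need not be centered, so it can absorb an intercept. The density condition implies that every subvector $\boldsymbol u_S$ has a joint density at most $B^M$. Let $\mathcal P$ be the set of laws of $(\bar{\boldsymbol u},\boldsymbol d)$ allowed by Assumptions 1 and 2.

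**Theorem 1.** *If $P,P'\in\mathcal P$ arise from parameters $w,w'$, then*

$$\|w-w'\|\le C\,\mathrm{TV}(P,P').$$

*The two models may have different regressor distributions, noise distributions, loss mechanisms, and imputers.*

Every fixed vector lies in $W$ for large $B$. Identifiability itself therefore places no restriction on $w^o$.

To obtain rates, put

$$b=B\log(2B^2),\qquad X=[-b,b]^M,\qquad t_0=\frac1{2MBb}.$$

For $r=(S,z)$ with $S\ne\emptyset$, define

$$h_r(x,t)=\mathbb E\big[e^{\iota t\boldsymbol d}\,\big|\,\boldsymbol S=S,\ \boldsymbol z=z,\ \boldsymbol u_{S^c}=x_{S^c}\big]. \tag{2}$$

There are fewer than $R=2^MQ$ such functions. They do not involve the imputer, and $h_r$ does not depend on $x_S$.

**Assumption 3 (population).** For $0\le t\le t_0$, a version of $h_r(\cdot,t)$ belongs to a known set $\mathcal H_S$ of continuous functions of $x_{S^c}\in[-b,b]^{|S^c|}$. For every $\varepsilon>0$, each $\mathcal H_S$ has an $\varepsilon$-net in the supremum norm with at most $e^{H(\varepsilon)}<\infty$ elements. ∎

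We call the population *$\beta$-smooth* if the sets $\mathcal H_S$ are $\beta$-Hölder balls of a fixed radius. Since $|S^c|\le M-1$, for $M\ge2$ we can then take $H(\varepsilon)=C\varepsilon^{-(M-1)/\beta}$, where $C$ also depends on $\beta$ and the radius [21].

Now consider $N$ agents. Agent $k$ receives $(\bar{\boldsymbol u}_{k,i},\boldsymbol d_k(i))$ at time $i$.

**Assumption 4 (streams).** Conditionally on everything that occurred before time $i$, the records of time $i$ are independent across agents. Each satisfies Assumptions 1–3, with the same $w^o$, the same noise distribution, and the same functions $h_r$ for all agents and times. ∎

**Remark 1.** Each agent may have its own imputer, which may be retrained at every instant on all earlier data. Agents that sample different populations with a common noise distribution are covered by including the population type in the tag.

## III. Adaptive Distributed Strategy

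### A. Tables

Let $\mathcal T=\{lt_0/K:l=0,\dots,K\}$, where the integer $K=K(M,B,Q)$ is fixed in Lemma 2. Partition $X$ into congruent cubes of side $\rho$, and let $I_x$ be the cube containing $x$. A *table* is a complex function on $X\times\mathcal T$ that is constant in $x$ on each cube. The table of a record, and its mean under a law $P$, are

$$\boldsymbol Z(x,t)=\rho^{-M}\,\mathbb 1\{\bar{\boldsymbol u}\in I_x\}\,e^{\iota t\boldsymbol d},\qquad F_P=\mathbb E\boldsymbol Z .$$

We use the norm $\|F\|_1=\sum_{t\in\mathcal T}\int_X|F(x,t)|\,dx$, for which $\|\boldsymbol Z\|_1\le K+1$.

A *candidate* is a triple $\theta=(w,\varphi,h)$. Here $w\in W$ has support $J$, the function $\varphi$ on $\mathcal T$ satisfies $1/2\le|\varphi|\le1$, and $h=(h_r)$ is a family of bounded measurable functions with $h_{(S,z)}$ independent of $x_S$.

We call a table **$(\theta,\eta)$-admissible** if it lies within $\|\cdot\|_1$-distance $\eta$ of each of two functions of the forms

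$$F_A(x,t)=\varphi(t)\pi(x)e^{\iota txw}+\sum_{r=(S,z):\,S\cap J\ne\emptyset}m_r(x)h_r(x,t), \tag{3}$$

$$F_B(x,t)=\varphi(t)\Big[\pi(x)e^{\iota txw}+\int g(x,s)e^{\iota ts}\,ds\Big]. \tag{4}$$

The functions $\pi,m_r,g$ are nonnegative and integrable, and they must satisfy

$$\int_X\pi\le1,\qquad\int_X\min\{\pi,B^M\}\ge\frac1{2B}, \tag{5}$$

$$g(x,s)\le\bar g(x)\ \text{ with }\int_X\bar g\le RB^2,\qquad\iint e^{|s|/(MB^2)}g\,ds\,dx\le B. \tag{6}$$

For fixed $\theta$, the forms (3) and (4) are linear in $(\pi,m,g)$, and the constraints are convex. The admissible tables therefore form a bounded convex set. This is what allows the agents to average data produced by different imputers.

### B. The recursion

Fix $0<\varepsilon\le1/2$. Choose $\rho\le\varepsilon$ so that every function in the sets $\mathcal H_S$ varies by at most $\varepsilon$ on each cube. This is possible because a totally bounded set of continuous functions on a box is equicontinuous.

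Form a finite set $\Theta$ of candidates as follows.

- Take $w$ from a subset of $W$ that approximates each member of $W$ entrywise within $\varepsilon$ and with the same support.
- Take each $\varphi(t)$ from an $\varepsilon$-net of the annulus $1/2\le|\varphi|\le1$.
- Take each $h_r(\cdot,t)$ from an $\varepsilon$-net of $\mathcal H_S$.

This can be done with

$$\log|\Theta|\le C\big(H(\varepsilon)+\log(1/\varepsilon)\big). \tag{7}$$

Let $\mathcal C_\theta$ be the set of $(\theta,5(K+1)\varepsilon)$-admissible tables, and discard the candidates for which it is empty. By the separation theorem, for each ordered pair $\theta,\theta'$ there is a real linear functional $\psi_{\theta\theta'}$ of norm at most one with

$$\inf_{\mathcal C_{\theta'}}\psi_{\theta\theta'}-\sup_{\mathcal C_\theta}\psi_{\theta\theta'}=\operatorname{dist}_1(\mathcal C_\theta,\mathcal C_{\theta'}). \tag{8}$$

We take $\psi_{\theta\theta'}=0$ when the distance is zero.

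Let $A=[a_{\ell k}]$ be a doubly stochastic combination matrix supported on the network, with $\lambda=\|A-\mathbb 1\mathbb 1^T/N\|_2<1$.

> **Algorithm 1: Diffusion strategy for unflagged imputed data**
>
> Choose step-sizes $\mu_1=1$ and $\mu_i\in(0,1]$. At time $i$, agent $k$ computes
>
> $$\boldsymbol\Phi_{k,i}=(1-\mu_i)\boldsymbol T_{k,i-1}+\mu_i\boldsymbol Z_{k,i}\qquad\text{(adapt)}$$
>
> $$\boldsymbol T_{k,i}=\sum_\ell a_{\ell k}\boldsymbol\Phi_{\ell,i}\qquad\text{(combine)}$$
>
> Its estimate $\boldsymbol w_{k,i}$ is the first component of a candidate $\theta\in\Theta$ that minimizes
>
> $$\mathcal D(\theta)=\max_{\theta'\in\Theta}\Big[\psi_{\theta\theta'}(\boldsymbol T_{k,i})-\sup_{\mathcal C_\theta}\psi_{\theta\theta'}\Big].$$

The minimization does not feed back into the recursion, so it is needed only when an estimate is requested.

## IV. Performance Analysis

### A. Structure of the mean table

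For $P\in\mathcal P$ with parameter $w$, let $\theta_P=(w,\varphi,h)$, where $\varphi(t)=\mathbb Ee^{\iota t\boldsymbol v}$ and $h$ is given by (2). This is a candidate because $|\varphi(t)|\ge1-t_0B\ge1/2$ on $\mathcal T$.

Let $\mathcal A_r$ be the event $\{(\boldsymbol S,\boldsymbol z)=r\}$. When $\bar{\boldsymbol u}\in X$, draw $\tilde{\boldsymbol u}$ uniformly from the cube containing $\bar{\boldsymbol u}$, and set

$$\Omega(\rho)=\max_{t\in\mathcal T}\sum_r\mathbb E\big[\mathbb 1\{\mathcal A_r,\ \bar{\boldsymbol u}\in X\}\,|h_r(\bar{\boldsymbol u},t)-h_r(\tilde{\boldsymbol u},t)|\big].$$

**Lemma 1.** *The table $F_P$ is $(\theta_P,(K+1)(\rho+\Omega(\rho)))$-admissible, with $\int(\pi+\sum_rm_r)\le1$ and $\iint g\le1$. Moreover, $\Omega(\rho)\to0$ as $\rho\to0$, without Assumption 3.*

*Proof.* Let $\mathcal A_0=\{\boldsymbol S\cap J=\emptyset\}$. On this event, $\boldsymbol uw=\bar{\boldsymbol u}w$. Define

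$$\pi(x)=\rho^{-M}\mathbb P(\bar{\boldsymbol u}\in I_x,\mathcal A_0),\qquad m_r(x)=\rho^{-M}\mathbb P(\bar{\boldsymbol u}\in I_x,\mathcal A_r),$$

$$g(x,s)\,ds=\rho^{-M}\mathbb P(\bar{\boldsymbol u}\in I_x,\ \mathcal A_0^c,\ \boldsymbol uw\in ds).$$

The function $\pi$ dominates $\rho^{-M}\mathbb P(\boldsymbol u\in I_x,\boldsymbol S=\emptyset)$. The latter is at most $B^M$, and its integral is at least $1/B-Be^{-b/B}=1/(2B)$. This proves (5).

Next, let $\mathcal I_r(\cdot\,|\,u_{S^c})$ be the conditional law of the imputer's output on $\mathcal A_r$, and suppose that $j\in S\cap J$. Given the entries other than $j$, the variable $\boldsymbol uw$ has density at most $B/|w_j|\le B^2$. For a cube $I$ and a Borel set $Y\subset\mathbb R$, it follows that

$$\mathbb P(\bar{\boldsymbol u}\in I,\mathcal A_r,\boldsymbol uw\in Y)\le\mathbb E\big[\mathbb 1\{\boldsymbol uw\in Y\}\,\mathcal I_r(I\,|\,\boldsymbol u_{S^c})\big]\le B^2|Y|\,\mathbb E\,\mathcal I_r(I\,|\,\boldsymbol u_{S^c}).$$

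Thus $g$ exists as a density. Summing over $r$ and $I$ gives the first part of (6). The second part follows from $|\boldsymbol uw|\le MB\|\boldsymbol u\|$.

By Assumption 1,

$$\rho^MF_P(x,t)=\varphi(t)\,\mathbb E\big[\mathbb 1\{\bar{\boldsymbol u}\in I_x,\mathcal A_0\}e^{\iota t\bar{\boldsymbol u}w}\big]+\sum_{S\cap J\ne\emptyset}\mathbb E\big[\mathbb 1\{\bar{\boldsymbol u}\in I_x,\mathcal A_r\}h_r(\bar{\boldsymbol u},t)\big].$$

The sum also equals $\rho^M\varphi(t)\int g(x,s)e^{\iota ts}ds$. For each $t$, replacing $\bar{\boldsymbol u}$ by $x$ in the exponential costs at most $t_0MB\rho\le\rho$ in $L^1(X)$. Replacing it in $h_r$ costs at most $\Omega(\rho)$. This proves admissibility.

Finally, on $\mathcal A_r$ the function $h_r$ depends only on $\bar{\boldsymbol u}_{S^c}=\boldsymbol u_{S^c}$, whose density is at most $B^M$. The $r$th term of $\Omega$ is therefore at most $B^M$ times the integrated mean oscillation of $h_r(\cdot,t)$ over the cubes. This tends to zero, as one sees by approximating $h_r(\cdot,t)$ in $L^1$ by continuous functions. ∎

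### B. Stability of the parameter

The next lemma is the central step.

**Lemma 2.** *There are $K$ and $C$, depending only on $M,B,Q$, with the following property. If $F$ is $(\theta,\eta)$-admissible and $F'$ is $(\theta',\eta)$-admissible, then*

$$\|w-w'\|\le C\big(\|F-F'\|_1+2\eta\big).$$

*Proof.* Put $\varepsilon_0=\|F-F'\|_1+2\eta$, and assume that $w\ne w'$. Let $V=(2b)^M$, $\pi_*=1/(4BV)$, and

$$E=\{x\in X:\pi(x)\ge\pi_*\},\qquad E'=\{x\in X:\pi'(x)\ge\pi_*\}.$$

By (5), $1/(2B)\le\pi_*V+B^M\operatorname{vol}(E)$, and likewise for $E'$. Each set therefore occupies at least a fraction $\varrho=1/(4B^{M+1}V)$ of $X$.

Set $L=2R+1$ and $K_0=2L^{2M}$. We take $K$ to be a multiple of $K_0$.

**Case 1: $w$ and $w'$ have the same support $J$.** Let $e(x)=\sum_t|F_A(x,t)-F_A'(x,t)|$, so that $\int e\le\varepsilon_0$.

*Step 1: Choice of two grids.* Draw $L$ values for each coordinate in $J$, and one value for each other coordinate, independently and uniformly from $[-b,b]$. Their Cartesian product is a grid $G$ of $L^{|J|}$ points. Let $\tilde G$ be an independent copy. Applying Jensen's inequality once for each coordinate in $J$ gives $\mathbb P(G\subset E)\ge\varrho^{L^{|J|}}$. Hence

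$$\mathbb P(G\subset E,\ \tilde G\subset E')\ge p_0:=\varrho^{2L^M}.$$

Every grid point is uniform on $X$. By Markov's inequality, outside an event of probability $p_0/3$,

$$\sum_{x\in G\cup\tilde G}e(x)\le C\varepsilon_0,\qquad\sum_{x\in G\cup\tilde G}\big(\pi(x)+\pi'(x)\big)\le C. \tag{9}$$

For $(x,y)\in G\times\tilde G$, define the frequencies

$$\zeta_{xy}=xw+yw',\qquad\zeta'_{xy}=xw'+yw.$$

Suppose that $(x^\circ,y^\circ)\ne(x,y)$. Then $\zeta_{xy}-\zeta_{x^\circ y^\circ}$ and $\zeta_{xy}-\zeta'_{x^\circ y^\circ}$ are linear forms in the independent uniform variables, and each has a coefficient of modulus at least $1/B$. Indeed, if $x_j\ne x_j^\circ$, then $j\in J$ and the variable $x_j$ has coefficient $w_j$. If $y_j\ne y_j^\circ$, the variable $y_j$ has coefficient $w'_j$. The remaining difference, $\zeta_{xy}-\zeta'_{xy}=(x-y)(w-w')$, has a coefficient of modulus $\|w-w'\|_\infty$.

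A linear form with a coefficient of modulus $\kappa$ lies in $[-c\kappa,c\kappa]$ with probability at most $c/b$. By a union bound, outside an event of probability $p_0/3$, all these pairs satisfy

$$|\zeta_{xy}-\zeta_{x^\circ y^\circ}|\ge c,\qquad|\zeta_{xy}-\zeta'_{x^\circ y^\circ}|\ge c,\qquad|\zeta_{xy}-\zeta'_{xy}|\ge c\|w-w'\|. \tag{10}$$

We can therefore fix grids $G\subset E$ and $\tilde G\subset E'$ that satisfy (9) and (10).

*Step 2: Cancellation of the imputers.* For each $r=(S,z)$ in (3), select $j_r\in S\cap J$. The function $h_r$ is constant along every grid line in direction $j_r$. We seek real weights $(c_x)_{x\in G}$ such that

$$\sum_{x\in\text{line}}c_xm_r(x)=0$$

for every $r$ and every such line, together with the corresponding equations for $m_r'$. There are at most $2RL^{|J|-1}<L^{|J|}$ equations. A nonzero solution thus exists, and we normalize it so that $\max_x|c_x|=1$.

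These weights annihilate the sum over $r$ in both $F_A$ and $F_A'$. With

$$U(t)=\sum_{x\in G}c_x\pi(x)e^{\iota txw},\qquad U'(t)=\sum_{x\in G}c_x\pi'(x)e^{\iota txw'},$$

the bound (9) gives $|\varphi U-\varphi'U'|\le C\varepsilon_0$ on $\mathcal T$. The same construction on $\tilde G$ gives weights $\tilde c_y$ and sums $\tilde U,\tilde U'$ with $|\varphi\tilde U-\varphi'\tilde U'|\le C\varepsilon_0$.

*Step 3: Cancellation of the noise.* We have the identity

$$\varphi\,(U\tilde U'-U'\tilde U)=(\varphi U-\varphi'U')\,\tilde U'-(\varphi\tilde U-\varphi'\tilde U')\,U'. \tag{11}$$

Since $|\varphi|\ge1/2$ and the sums are bounded by (9), the function $\Xi=U\tilde U'-U'\tilde U$ satisfies $|\Xi|\le C\varepsilon_0$ on $\mathcal T$. Explicitly,

$$\Xi(t)=\sum_{x,y}c_x\tilde c_y\Big[\pi(x)\pi'(y)e^{\iota t\zeta_{xy}}-\pi'(x)\pi(y)e^{\iota t\zeta'_{xy}}\Big]. \tag{12}$$

*Step 4: Isolation of one term.* Choose $x,y$ with $|c_x|=|\tilde c_y|=1$, and put $t_1=t_0/K_0$. Let $\Pi(\xi)=\sum_l\Pi_l\xi^l$ be the monic polynomial whose roots are $e^{\iota t_1\zeta}$, where $\zeta$ runs over all frequencies in (12) other than $\zeta_{xy}$. Its degree is less than $K_0$, and $\sum_l|\Pi_l|\le2^{K_0}$. Consequently,

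$$\pi(x)\pi'(y)\,\big|\Pi(e^{\iota t_1\zeta_{xy}})\big|=\Big|\sum_l\Pi_l\,\Xi(lt_1)\Big|\le C\varepsilon_0.$$

Any two frequencies differ by at most $4MBb\le1/t_1$. Their distance on the unit circle is therefore at least $2t_1/3$ times their distance on the line. By (10), one factor of $\Pi(e^{\iota t_1\zeta_{xy}})$ has modulus at least $c\|w-w'\|$, and all other factors have modulus at least $c$. Since $\pi(x)\pi'(y)\ge\pi_*^2$, we obtain $\|w-w'\|\le C\varepsilon_0$.

**Case 2: The supports differ.** Here $\|w-w'\|_\infty\ge1/B$. Since $W$ is bounded, it suffices to find a multiple $K$ of $K_0$ for which $\varepsilon_0$ is always bounded below by a positive constant.

Suppose that there is none. Then, for every integer $n$, there is a pair with different supports, $K=nK_0$, and $\varepsilon_0\le1/n$. For this pair, use (4) and define measures on the real line by

$$\Psi_x=\pi(x)\delta_{xw}+g(x,s)\,ds,$$

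and similarly $\Psi'_x$.

Draw $x,y$ independently and uniformly from $X$. They lie in $E$ and $E'$, respectively, with probability at least $\varrho^2$. Markov's inequality and the bound on linear forms in Step 1 then give $x\in E$ and $y\in E'$ with the following properties, for constants independent of $n$:

- $|(x-y)(w-w')|\ge c$;
- $|F_B-F_B'|\le C/n$ at $x$ and at $y$, for all $t\in\mathcal T$;
- each of $\Psi_x,\Psi_y,\Psi'_x,\Psi'_y$ integrates $e^{|s|/(MB^2)}$ to at most $C$, and its absolutely continuous part has density at most $C$.

Applying (11) to the Fourier transforms gives $|\hat\Psi_x\hat\Psi'_y-\hat\Psi'_x\hat\Psi_y|\le C/n$ on $\mathcal T$.

Pass to a subsequence along which $x,y,w,w'$ and the atom weights converge, and the absolutely continuous parts converge weakly. The bounds on densities and exponential moments persist in the limit. The transforms are uniformly Lipschitz, and $\mathcal T$ becomes dense in $[0,t_0]$. The limits therefore satisfy $\hat\Psi_x\hat\Psi'_y=\hat\Psi'_x\hat\Psi_y$ on $[0,t_0]$. Both sides are analytic in a strip around the real axis, so

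$$\Psi_x*\Psi'_y=\Psi'_x*\Psi_y.$$

The left side has an atom of mass at least $\pi_*^2$ at $xw+yw'$. The only possible atom on the right is at $xw'+yw$. These two points are at distance at least $c$, which is a contradiction. ∎

*Proof of Theorem 1.* For every $\rho$, we have $\|F_P-F_{P'}\|_1\le2(K+1)\mathrm{TV}(P,P')$. Apply Lemmas 1 and 2 and let $\rho\to0$. The constants in Lemma 2 do not depend on $\rho$. ∎

### C. Mean-square deviation

Fix a time $i$, and let $\tau_j=\mu_j\prod_{l=j+1}^i(1-\mu_l)$ for $j\le i$. These weights sum to one. Define

$$\Gamma_i=\sum_{j=1}^i\tau_j^2\Big(\frac1N+\lambda^{2(i-j+1)}\Big).$$

**Theorem 2.** *Under Assumptions 1–4, Algorithm 1 satisfies, for every agent $k$ and time $i$,*

$$\mathbb E\|w^o-\boldsymbol w_{k,i}\|^2\le C\Big[\varepsilon^2+\big(H(\varepsilon)+\log(1/\varepsilon)\big)\Gamma_i\Big]. \tag{13}$$

*Proof.* Let $P_{\ell,j}$ be the law of the record of agent $\ell$ at time $j$, given the past. By Assumption 4, all these laws share one candidate $\theta_P$. Choose $\theta^o$ in the net, within $\varepsilon$ of $\theta_P$ in every component and with the same support.

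Under Assumption 3, $\Omega(\rho)\le\varepsilon$. Replacing $\theta_P$ by $\theta^o$ in (3) and (4) costs at most $3\varepsilon$ for each $t$, by the mass bounds in Lemma 1. Hence every $F_{P_{\ell,j}}$ lies in $\mathcal C_{\theta^o}$.

Unrolling the recursion gives

$$\boldsymbol T_{k,i}=\sum_{j\le i}\sum_\ell\tau_j[A^{i-j+1}]_{\ell k}\,\boldsymbol Z_{\ell,j}.$$

The coefficients are nonnegative and sum to one. Their squares sum to at most $\Gamma_i$, since each column of $A^m$ has squared norm at most $1/N+\lambda^{2m}$. Let $\bar{\boldsymbol T}$ be the same combination of the tables $F_{P_{\ell,j}}$. By convexity, $\bar{\boldsymbol T}\in\mathcal C_{\theta^o}$.

Order the records first by time and then by agent. Each $\psi_{\theta\theta'}(\boldsymbol T_{k,i}-\bar{\boldsymbol T})$ is then a weighted sum of martingale differences bounded by $2(K+1)$. The Azuma–Hoeffding inequality and a union bound give

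$$\mathbb E\boldsymbol\chi^2\le C\,\Gamma_i\log(2|\Theta|),\qquad\boldsymbol\chi=\max_{\theta,\theta'}|\psi_{\theta\theta'}(\boldsymbol T_{k,i}-\bar{\boldsymbol T})|.$$

Since $\bar{\boldsymbol T}\in\mathcal C_{\theta^o}$, we have $\mathcal D(\theta^o)\le\boldsymbol\chi$. For the minimizer $\hat\theta$, taking $\theta'=\theta^o$ and using (8) gives

$$\mathcal D(\hat\theta)\ge\operatorname{dist}_1(\mathcal C_{\hat\theta},\mathcal C_{\theta^o})-\boldsymbol\chi.$$

This distance is therefore at most $2\boldsymbol\chi$. Lemma 2 yields $\|\boldsymbol w_{k,i}-w^o\|\le C(\boldsymbol\chi+\varepsilon)$, and (13) follows from (7). ∎

Two step-size rules are of particular interest:

$$\mu_j=\frac1j:\quad\Gamma_i\le\frac1{Ni}+\frac1{(1-\lambda^2)i^2};\qquad\quad\mu_j=\mu\ \ (j\ge2):\quad\limsup_{i\to\infty}\Gamma_i\le\frac\mu N+\frac{\mu^2}{1-\lambda^2}.$$

Suppose that the population is $\beta$-smooth and $M\ge2$. With the first rule and $i\ge N/(1-\lambda^2)$, choosing $\varepsilon$ of order $(Ni)^{-\beta/(2\beta+M-1)}$ gives

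$$\mathbb E\|w^o-\boldsymbol w_{k,i}\|^2=O\big((Ni)^{-2\beta/(2\beta+M-1)}\big). \tag{14}$$

Each agent thus benefits from all $Ni$ records. With the second rule and $\mu\le(1-\lambda^2)/N$, the same bound holds in steady state with $N/\mu$ in place of $Ni$.

**Remark 2.** Suppose that $W$ is restricted to vectors with no zero entries. Then Theorems 1 and 2 remain valid when the tag depends on the response. More precisely, the first part of Assumption 1 can be weakened to independence of $\boldsymbol v$ from $(\boldsymbol u,\mathbb 1\{\boldsymbol S=\emptyset\})$. In this setting $\mathcal A_0=\{\boldsymbol S=\emptyset\}$, the derivation of (3) and (5) is unchanged, and Case 2 never arises. We simply omit (4) and (6) from the definition of admissibility.

### D. Limits on performance

Fix $0<p\le1/2$ and $B\ge\max\{3\sqrt M,1/p\}$. Let $\mathcal R_n$ be the minimax mean-square deviation of a centralized estimator given $n$ i.i.d. records. The maximum is over models that satisfy Assumptions 1–3 with $\mathbb P(\boldsymbol S\ne\emptyset)=p$ and $\beta$-Hölder balls of a fixed radius at least $2$.

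**Theorem 3.**

*(a) Let the integers $m\ge0$ and $q\ge2$ satisfy $2q\le2^mQ$ and $D:=M-1-m\ge1$. Put $D_q=D(q-1)/(q+1)$. For every $\gamma>2\beta/(2\beta+D_q)$, we have $\mathcal R_n\ge n^{-\gamma}$ for all large $n$.*

*(b) If the imputer may also see the lost values, then for every $\gamma>0$ we have $\mathcal R_n\ge n^{-\gamma}$ for all large $n$.*

*(c) If the imputer may instead see the response, then $\mathcal R_n\ge p^2$ for every $n$.*

Taking $m=0$ and $Q$ large in (a) shows that the exponent in (14) is the best one valid for all $Q$. It is also nearly sharp in high dimension without any tag. For $Q=1$ and $M\ge6$, the choices $m=\lceil\log_2M\rceil+1$ and $q=2^{m-1}$ give $D_q\ge M-\log_2M-5$.

*Proof.* Constants may now depend on all quantities that are fixed as $n\to\infty$. We use Le Cam's bound [22, Ch. 2]: if two priors have parameters separated by $\delta$, and their mixtures of $n$-sample laws are at distance TV, then the minimax risk is at least $\delta^2(1-\mathrm{TV})/8$.

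In all constructions, only the first coefficient is nonzero, and a record is incomplete exactly when its first entry is lost. Unless specified otherwise, the other entries are independent, uniform on $[0,1]$, and always retained. Write $x$ for the reported first entry and $s$ for $u_1w_1$. Let $a_0$ and $g_0$ be the uniform densities on $[-1,1]$ and $[-3,3]$.

*Part (c).* Let $\boldsymbol u_1$ have density $a_0$, let $\boldsymbol v$ have density $e^{-|v|}/2$, and let losses be independent of the data. Denote by $f_\pm$ the densities of $(\boldsymbol u_1,\boldsymbol d)$ for $w_1=\pm p$. They have the same $d$-marginal, and their ratio is at most $e^{2p}$. Therefore

$$\bar f:=\tfrac12(f_++f_-)\ge\tfrac12(1+e^{-2p})f_\pm\ge(1-p)f_\pm.$$

So $(\bar f-(1-p)f_\pm)/p$ is a probability density with the correct $d$-marginal. An imputer that draws $x$ from its conditional law given $d$ produces the observed density $\bar f$ under either sign. This proves (c).

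*A perturbation for (a) and (b).* Let $\boldsymbol v$ be standard Gaussian, with density $\phi$. Under hypothesis $\sigma\in\{0,1\}$, set $w_1=1+\sigma\delta$, where $0<\delta\le1$. In complete records, $\boldsymbol u_1$ has density $a_0$.

Let $\Lambda$ be a smooth kernel supported on $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\ell-1$. For $0<\omega\le1$, put $\Lambda_\omega=\omega^{-1}\Lambda(\cdot/\omega)$ and

$$\Delta(x,s)=\frac{6(1-p)}p\big[\Lambda_\omega(s-(1+\delta)x)-\Lambda_\omega(s-x)\big],\qquad\bar\Delta(s)=\int\Delta(x,s)a_0(x)\,dx.$$

For each $|x|\le1$, we have $\int\Delta g_0\,ds=0$. Taylor's formula gives $\|\phi-\Lambda_\omega*\phi\|_{L^1}\le C\omega^\ell$. Consequently, the two measures

$$a_0(x)\big[(1-p)\delta_{(1+\delta)x}(ds)+p\,g_0\,ds\big]dx,\qquad a_0(x)\big[(1-p)\delta_x(ds)+p\,g_0(1+\Delta)\,ds\big]dx \tag{15}$$

differ by at most $C\omega^\ell$ in total variation after convolution with $\phi$ in $s$.

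By Fourier inversion, $\Delta$ is a constant multiple of

$$\int\hat\Lambda(\omega t)\,e^{-\iota ts}\big(e^{\iota t(1+\delta)x}-e^{\iota tx}\big)\,dt.$$

The integrand is a function of $s$ times a function of $x$. Its supremum over $|x|\le1$ is at most $|\hat\Lambda(\omega t)|\,\delta|t|$, whose integral is $C\delta/\omega^2$. Take real parts, normalize the weights, and center each factor. With $\eta=C_1\delta/\omega^2$ for a suitable $C_1\ge1$, this gives $|\Delta|\le\eta$ and

$$\Delta(x,s)-\bar\Delta(s)=\eta\,\mathbb E[\boldsymbol\alpha(x)\boldsymbol\kappa(s)]. \tag{16}$$

Here $(\boldsymbol\alpha,\boldsymbol\kappa)$ is a random pair of real functions bounded by one, with $\int\boldsymbol\alpha a_0=\int\boldsymbol\kappa g_0=0$.

Throughout, we take $\omega=n^{-\epsilon}$ for a small fixed $\epsilon>0$, and $\ell>1/\epsilon$. Then $n\omega^\ell\to0$.

*Part (b).* Take $\eta=1/2$. In incomplete records under $\sigma=1$, let $s$ and $x$ be independent with densities $g_0$ and $a_0$. Under $\sigma=0$, let $s$ have density $g_0(1+\bar\Delta)$. The imputer, who now sees $s$, draws $x$ from $a_0(1+\Delta)/(1+\bar\Delta)$.

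These models give the two laws in (15). They satisfy Assumption 2, and their functions $h_r$ are constant in $x$. The $n$-sample laws are at distance $O(n\omega^\ell)\to0$, while $\delta^2=cn^{-4\epsilon}$. Since $\epsilon$ is arbitrary, (b) follows.

*Part (a): Construction.* We first choose $\xi^0,\xi^1\in\mathbb R^q$ such that

$$\sum_l\xi^0_l-\sum_l\xi^1_l=1,\qquad\sum_l(\xi^0_l)^j=\sum_l(\xi^1_l)^j\quad(2\le j\le q). \tag{17}$$

Such vectors exist by the inverse function theorem and rescaling, because the first $q$ power sums have a nonsingular Jacobian at $(1,2,\dots,q)$.

Let $\eta\to0$ at a rate specified below, and put $\nu=\lfloor(c/\eta)^{1/\beta}\rfloor$. Let the entries $y=(u_2,\dots,u_{D+1})$ be independent and uniform on

$$\bigcup_{l=1}^\nu\Big[\frac{l-1}\nu,\frac{l-1/2}\nu\Big].$$

Thus $y$ lies in one of $\nu^D$ separated cubes. For each cube $I$, draw $q$ independent copies $(\boldsymbol\alpha_{I,l},\boldsymbol\kappa_{I,l})$ of the pair in (16), independently across cubes. These draws define the prior under either hypothesis.

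Give each incomplete record a uniform label $(l,\pm)$, independent of $y$. The $2q$ labels can be encoded by the tag together with the loss pattern of the last $m$ entries. Those entries are uniform on $[0,1]$ and are refilled uniformly, so their reported values carry no information.

Given $y\in I$ and the label, let $s$ have density

$$g_0(s)\big[1+(1-\sigma)\bar\Delta(s)\pm q\eta\,\xi_l^\sigma\boldsymbol\kappa_{I,l}(s)\big].$$

The imputer draws $x$ from $a_0(x)[1\pm\boldsymbol\alpha_{I,l}(x)]$, using only $y$ and the label.

Assumption 1 holds by construction. The signs cancel when the label is averaged out, so the entries of $\boldsymbol u$ are independent with densities at most $2$. Also $\|\boldsymbol u\|\le3\sqrt M$. Hence Assumption 2 holds for large $n$.

On each cube, $h_r(\cdot,t)$ equals a common constant of modulus at most one, plus a cube-dependent constant of size $O(\eta)$. Extending the latter by smooth bumps with disjoint supports gives Hölder norm at most $1+C\eta\nu^\beta$. This is at most $2$ for small $c$, so Assumption 3 holds.

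*Part (a): Comparison of the mixtures.* Averaging over labels, the density of $(x,s)$ in incomplete records with $y\in I$ is

$$a_0g_0\Big[1+(1-\sigma)\bar\Delta+\eta\sum_l\xi_l^\sigma\boldsymbol\alpha_{I,l}\boldsymbol\kappa_{I,l}\Big].$$

Under $\sigma=1$, use (15) to move the complete records to slope one, at a total cost of $O(n\omega^\ell)$. Both hypotheses then have the form $a_0[(1-p)\delta_x+p\,g_0(1+\boldsymbol Y_I^\sigma)]$, with

$$\boldsymbol Y_I^0=\bar\Delta+\eta\sum_l\xi_l^0\boldsymbol\alpha_{I,l}\boldsymbol\kappa_{I,l},\qquad\boldsymbol Y_I^1=\Delta+\eta\sum_l\xi_l^1\boldsymbol\alpha_{I,l}\boldsymbol\kappa_{I,l}.$$

By (16) and (17), these random functions have the same mean. Their joint cumulants of order $j\ge2$ are $\eta^j\sum_l(\xi_l^\sigma)^j$ times those of $\boldsymbol\alpha\boldsymbol\kappa$. All their joint moments up to order $q$ therefore agree.

After adding the noise, the density of $(x,d)$ given $y\in I$ is $f_*(1+\boldsymbol U_I^\sigma)$, where $f_*$ corresponds to $\boldsymbol Y=0$. The function $\boldsymbol U_I^\sigma$ is linear in $\boldsymbol Y_I^\sigma$, is bounded by $C\eta$, and has mean zero under $f_*$.

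Condition on the values of $y$, and suppose that cube $I$ contains $n_I$ records. Expand the product of the factors $1+\boldsymbol U_I^\sigma$ over subsets of these records, and average over the prior. Subsets of size at most $q$ contribute equally under the two hypotheses. Contributions from distinct subsets are orthogonal in $L^2(f_*^{\otimes n_I})$. By Cauchy–Schwarz, the two mixtures for this cube are at distance at most

$$\Big[\sum_{j>q}\binom{n_I}j(C\eta)^{2j}\Big]^{1/2}.$$

The cubes are conditionally independent, and $\mathbb E\binom{n_I}j\le(n/\nu^D)^j/j!$. When $n\eta^2/\nu^D\le1$, summing over cubes and applying Jensen's inequality gives

$$\mathrm{TV}\le C\nu^D\Big(\frac{n\eta^2}{\nu^D}\Big)^{(q+1)/2}+Cn\omega^\ell\le C\big(n\eta^{2+D_q/\beta}\big)^{(q+1)/2}+o(1).$$

Choose $\eta^2=n^{-\gamma_1}$ with $2\beta/(2\beta+D_q)<\gamma_1<\gamma$. Then $n\eta^2/\nu^D\to0$ and $\mathrm{TV}\to0$, while $\delta^2=cn^{-\gamma_1-4\epsilon}$. Taking $4\epsilon<\gamma-\gamma_1$ proves (a). ∎

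## V. Design Examples

We specialize the results to two settings suggested by the surveys in [1]. In both, entry $j$ is lost with an unknown probability $p_j(u_j)$, independently across entries given $\boldsymbol u$, and there is no tag. The functions $p_j$ need only be measurable, so left, right, and interval censoring are included. Assumptions 1, 2, and 4 remain in force.

### A. Censored independent entries

Suppose that the entries of $\boldsymbol u$ are independent. They remain independent given $\boldsymbol S$, and so

$$h_S(x,t)=c_S(t)\exp(\iota t\,x_{S^c}w^o_{S^c}),\qquad|c_S(t)|\le1.$$

This family has $H(\varepsilon)=O(\log(1/\varepsilon))$. With a constant step-size $\mu\le(1-\lambda^2)/N$ and $\varepsilon^2$ of order $\mu/N$, Theorem 2 gives, as $\mu\to0$,

$$\limsup_{i\to\infty}\mathbb E\|w^o-\boldsymbol w_{k,i}\|^2=O\Big(\frac\mu N\log\frac N\mu\Big).$$

Up to the logarithm, this is the order $\mu/N$ of diffusion LMS on clean data [19]. It holds for every imputer allowed by Assumption 1.

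### B. Household consumption with correlated entries

Suppose that log-wealth, log-income, and the other regressors are jointly Gaussian with a nonsingular covariance matrix. For a pattern $S$ that occurs with positive probability,

$$h_S(x,t)=\varphi(t)\,e^{\iota tx_{S^c}w^o_{S^c}}\,\frac{G_t(x)}{G_0(x)},\qquad G_t(x)=\mathbb E\Big[e^{\iota t\boldsymbol u_Sw_S^o}\prod_{j\in S}p_j(\boldsymbol u_j)\,\Big|\,\boldsymbol u_{S^c}=x_{S^c}\Big].$$

The function $G_t$ is a Gaussian convolution of a bounded function, evaluated at an affine function of $x_{S^c}$. It is smooth, with derivative bounds uniform in $t$, and $G_0>0$. The population is therefore $\beta$-smooth for every $\beta$, even under hard censoring.

For any $\gamma<1$, choose $\beta$ large and use a Hölder ball of sufficient radius. Then (14) gives a mean-square deviation of $O((Ni)^{-\gamma})$. The imputer may use regression predictions or donors from earlier records, and the agents need not know which.

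## VI. Conclusions

For continuous regressors satisfying Assumptions 1 and 2, neither imputation flags nor knowledge of the imputation rule is needed to identify a linear model. Each imputed component of the data is unaffected by at least one reported entry, and this is enough to cancel it. The resulting Lipschitz bound leads to a diffusion strategy with polynomial rates for smooth populations, even against adaptive imputers. These guarantees fail when the imputer sees the lost values or the response exactly.

Several limitations remain. The constants grow very rapidly with $M$ and $Q$, and the one from Case 2 of Lemma 2 is not explicit. The final step of Algorithm 1 is an exhaustive search, and it requires known bounds on the model class. Discrete regressors are not covered. For a fixed $Q$, the exponents in (14) and Theorem 3(a) leave a gap, which closes as $Q\to\infty$.
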